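# A SHORT PROOF OF THE QUALITY GUARANTEE FOR THE SAFEGUARDED ROLLING-HORIZON APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long planning problems are often solved by optimizing over a short window that moves forward in time. Glomb, Liers and Rösel added budget constraints to this scheme and derived an approximation factor of $1+\varepsilon$. Their assumptions are that consecutive state sets are compatible, that costs are non-negative, that multi-period problems attain their optima, and that prescribing the start state of a window raises its optimal value by a factor of at most $1+\varepsilon$. Under the same assumptions, we prove their theorem from a single invariant: the decisions fixed so far can be completed to a solution that meets all budgets. The proof needs no auxiliary lemma and allows arbitrary feasible solutions of the budget-constrained subproblems. This also closes a small gap, since the assumptions do not ensure that these subproblems attain their minima.

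**Keywords.** Rolling horizon, time decomposition, approximation guarantee, recursive feasibility

## 1. Introduction

Production plans and aircraft schedules link decisions over more periods than a solver can usually handle at once. A rolling-horizon method therefore optimizes over a window of $\mu$ periods, fixes the first of them and advances the window. Chand et al. (2002) survey the literature on this approach.

Guarantees for such methods require additional structure. Bean and Smith (1984) give conditions under which a finite look-ahead determines optimal decisions in discounted problems. On the negative side, Absi and van den Heuvel (2019) show that the related relax-and-fix heuristic has no worst-case guarantee for lot-sizing.

Glomb et al. (2022) consider general sequences of coupled problems. They divide the horizon into blocks and allow each block to cost at most $1+\varepsilon$ times its own optimal value. Their main result, Theorem 1, states that the rolling-horizon algorithm with these budgets returns a solution within a factor $1+\varepsilon$ of the optimum, under Assumptions (A1)–(A5) below. Their Theorem 2 gives conditions under which $\varepsilon$ tends to zero as $\mu$ grows. Our references to that work follow its preprint version.

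The only proof of the main result known to us is the original one. It is not long, but it splits into several cases. For feasibility, it treats the first iteration in a block separately from the later ones, in which the preceding solution is shifted and extended. For quality, it estimates the first, the intermediate and the last blocks separately. It then combines the estimates using a splitting lemma and the computation made for another algorithm.

We replace this by one induction, whose step is the same in every iteration. Let $S$ be the set of full-horizon solutions that meet all budgets. We show that the algorithm selects a member of $S$, one period at a time. This proves both that it never gets stuck and that its output is near-optimal. The induction does not use optimality of the solutions chosen by the algorithm.

The algorithm, the budgets and the comparison with blockwise optimal values are due to Glomb et al. (2022). Holding a feasible completion in reserve is also a known idea. It underlies recursive feasibility in model predictive control (Mayne et al. (2000)) and constrained rollout (Bertsekas (2020)). Budgets on fixed time intervals appear in receding-horizon control in Arvelo and Martins (2012). Our contribution is to use such a completion to shorten the proof and to remove the need for exact minimizers.

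Section 2 contains the model and the proofs of both theorems. Section 3 carries the argument over to budgets that depend on the start state. Section 4 concludes.

## 2. A completion argument for optimization problems with time structure

Let $[T]:=\{0,\dots,T\}$. Period $t\in[T]$ has a start state $\xi_t\in\Xi_t$, interior variables $x_t\in X_t$, an end state $\vartheta_t\in\Theta_t$, a cost function $f_t\colon X_t\to\mathbb R$ and constraint functions $g_t$. A *plan* on an interval $I\subseteq[T]$ is a family $y=(\xi_t,x_t,\vartheta_t)_{t\in I}$ from these domains with

$$g_t(\xi_t,x_t,\vartheta_t)\le 0\quad\text{for } t\in I,\qquad\qquad \xi_t=\vartheta_{t-1}\quad\text{for } t-1,\,t\in I.$$

Thus plans can be restricted to subintervals, and plans on adjacent intervals can be joined if their states match. For $J\subseteq I$ we write $f_J(y):=\sum_{t\in J}f_t(x_t)$.

Problem $P_I$ minimizes $f_I$ over all plans on $I$. Problem $P_I^{\xi}$ additionally prescribes the first start state $\xi\in\Xi_{\min I}$. Their optimal values are $z_I$ and $z_I^{\xi}$. The problem to be solved is $P_{[T]}$.

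Fix $\mu\in\{1,\dots,T+1\}$ and $\varepsilon\ge0$. The assumptions of Glomb et al. (2022) are as follows.

**(A1)** States are compatible: $\Theta_t\subseteq\Xi_{t+1}$ for $t<T$.

**(A2)** Costs are non-negative: $f_t\ge0$ for all $t$.

**(A3)** Single periods are feasible: $P_{\{t\}}^{\xi}$ has a feasible solution for all $t$ and $\xi\in\Xi_t$.

**(A4)** Optima are attained: all problems $P_I$ and $P_I^{\xi}$ have optimal solutions.

**(A5)** Start states have bounded influence: $z_I^{\xi}\le(1+\varepsilon)z_I$ for every interval $I$ of $\mu$ periods and every $\xi\in\Xi_{\min I}$.

Assumption (A3) follows from (A4). Assumption (A5) was originally written as a bound on $z_I^{\xi}/z_I$. The form above follows from that bound and also permits $z_I=0$.

Starting from its right end, we cut $[T]$ into *blocks* of $\mu$ consecutive periods. Only the first block may be shorter. A plan *meets the budget* of a block $B$ if

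$$f_B(y)\le(1+\varepsilon)z_B. \tag{1}$$

Let $B(t)$ be the block containing $t$, and let $W_t:=\{t,\dots,t+\mu-1\}$ be the window of iteration $t$. Since no block has more than $\mu$ periods, $W_t$ reaches the end of $B(t)$. The last window $W_{T-\mu+1}$ is the last block.

Once the periods before $t$ are fixed, the subproblem $Q_t$ is

$$
\begin{aligned}
\min\quad & f_{W_t}(w)\\
\text{s.t.}\quad & w \text{ is a plan on } W_t \text{ with start state } \vartheta_{t-1} \text{ (free if } t=0),\\
& \text{the fixed periods followed by } w \text{ meet the budget of } B(t).
\end{aligned}
\tag{2}
$$

**Algorithm 1** Safeguarded rolling horizon (Algorithm 3 of Glomb et al. (2022))

> INPUT: The problem $P_{[T]}$ and the parameters $\mu$, $\varepsilon$.
> OUTPUT: A plan on $[T]$.
> **for** $t=0,\dots,T-\mu+1$ **do**
> &emsp; Compute a solution $w$ of $Q_t$.
> &emsp; Fix period $t$ as in $w$. In the last iteration, fix all periods of $w$.
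> **end for**
> **return** the fixed periods

In the original algorithm, $w$ is an optimal solution of $Q_t$. The following example shows that its existence is a tacit additional assumption.

**Example 1.** Let $T=\mu=2$ and $\varepsilon=1$, so that the blocks are $\{0\}$ and $\{1,2\}$. Let $X_0=\Theta_0=\Xi_1=X_1=\mathbb N_0$, and let all other domains be $\{0\}$. The constraints are $\vartheta_0=x_0$ and $x_1=\xi_1$. A plan on $[T]$ is then described by one number $n=x_0=x_1$. Its period costs are

$$(f_0,f_1,f_2)=(3,\,0,\,4)\ \text{ for } n=0,\qquad (f_0,f_1,f_2)=(1,\,3+\tfrac1n,\,4)\ \text{ for } n\ge1.$$

Assumptions (A1)–(A3) are immediate. For (A4), the choice $n=1$ is optimal for $P_{\{0\}}$, and $n=0$ is optimal on every other interval. Prescribing a start state either changes nothing or leaves a single plan. Assumption (A5) holds because $\Xi_0$ is a singleton and $z_{\{1,2\}}^{\xi}\le8=2z_{\{1,2\}}$.

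However, the budget $f_0\le2$ excludes $n=0$. Hence $Q_0$ minimizes $4+\frac1n$ over $n\ge1$ and has no optimal solution.

We therefore allow $w$ to be any feasible solution. This includes every run with optimal solutions, so the next theorem contains Theorem 1 of Glomb et al. (2022).

**Theorem 1.** *Let $1\le\mu\le T+1$ and $\varepsilon\ge0$, and assume (A1)–(A5). Whichever feasible solutions Algorithm 1 chooses, every subproblem $Q_t$ it encounters is feasible, and it returns a plan $y$ on $[T]$ with*

$$f_{[T]}(y)\le(1+\varepsilon)z_{[T]}.$$

*Proof.* Let $S$ be the set of plans on $[T]$ that meet all budgets. We first note:

> $(*)$ A plan on the first $k\ge0$ blocks that meets their budgets extends to a member of $S$.

Indeed, append for each remaining block an optimal plan from the state reached so far. It exists by (A1) and (A4), and it meets the budget by (A5). For the first block the start state is free, and the cost is $z_B\le(1+\varepsilon)z_B$ by (A2).

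We claim that *the fixed periods can always be completed to a member of $S$*. Initially, this is $(*)$ with $k=0$. Suppose it holds before iteration $t$. Then the completion, restricted to $W_t$, is feasible for $Q_t$. Let $w$ be the solution that the algorithm chooses. Join $w$ to the fixed periods and cut the result at the end of $B(t)$. This plan meets the budget of $B(t)$ by (2), and the earlier budgets by the induction hypothesis. It contains everything that iteration $t$ fixes, so $(*)$ gives the claim after iteration $t$.

Hence the output $y$ belongs to $S$. An optimal plan $y^*$ on $[T]$ restricts to a plan on each block $B$, so

$$f_{[T]}(y)=\sum_B f_B(y)\le(1+\varepsilon)\sum_B z_B\le(1+\varepsilon)\sum_B f_B(y^*)=(1+\varepsilon)z_{[T]}. \tag{3}$$

$\square$

**Remark 1.** Algorithm 1 follows the description in the text of Glomb et al. (2022). Their pseudocode differs in one respect. When $t>0$ is the first period of a block, it imposes the budget of the preceding block instead of that of $B(t)$. By the claim in the proof, this constraint is a true inequality between fixed numbers, so the pseudocode solves $P_{B(t)}^{\vartheta_{t-1}}$. The optimal solutions of that problem exist by (A4) and meet the budget by (A5). They are thus exactly the optimal solutions of $Q_t$, and Theorem 1 covers the pseudocode as well.

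The set $S$ describes the algorithm exactly.

**Observation 1.** *Under (A1)–(A5), and with arbitrary feasible choices of $w$, the set of possible outputs of Algorithm 1 is $S$.*

*Proof.* Every output lies in $S$ by the proof above. A given $y\in S$ is returned if each iteration chooses the restriction of $y$ to $W_t$. $\square$

We next prove Theorem 2 of Glomb et al. (2022), which provides values of $\varepsilon$ for (A5). The bound is theirs. We obtain it by replacing the beginning of an optimal plan, a device also used for fixed horizon control by Lin et al. (2012). Let $z_J^{\xi,\vartheta}$ be the infimum of $f_J$ over the plans on $J$ with first start state $\xi$ and last end state $\vartheta$. It is $+\infty$ if there is no such plan.

**Theorem 2.** *Consider an infinite sequence of periods satisfying (A1)–(A4) on all finite intervals. Suppose that, for some $m\ge0$,*

$$\alpha:=\sup\big\{z_J^{\xi,\vartheta}: |J|=m+1,\ \xi\in\Xi_{\min J},\ \vartheta\in\Theta_{\max J}\big\}<\infty,$$

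*and that $\ell_\mu:=\inf_{|I|=\mu}z_I\to\infty$ as $\mu\to\infty$, where $I$ and $J$ range over intervals. Then (A5) holds with $\varepsilon_\mu:=\alpha/\ell_\mu$ for every $\mu\ge m+1$ with $\ell_\mu>0$, and $\varepsilon_\mu\to0$.*

*Proof.* Let $|I|=\mu$ and $\xi\in\Xi_{\min I}$. Take an optimal plan for $P_I$, and let $\vartheta$ be its end state after the set $J$ of its first $m+1$ periods. Replace its part on $J$ by any plan $v$ from $\xi$ to $\vartheta$. By (A2), the result costs at most $f_J(v)+z_I$. Taking the infimum over $v$ gives

$$z_I^{\xi}\le\alpha+z_I\le(1+\alpha/\ell_\mu)\,z_I.$$

Finally, $\alpha/\ell_\mu\to0$ because $\ell_\mu\to\infty$. $\square$

## 3. Solving problems with start-state dependent budgets

A valid $\varepsilon$ for (A5) can be hard to compute. For this reason, Glomb et al. (2022) also use budgets measured against the optimal value from the state actually reached. They state the resulting guarantee without a separate proof. It follows from the same argument.

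Fix $\varepsilon'\ge0$. For every block $B$ other than the first, replace (1) by

$$f_B(y)\le(1+\varepsilon')z_B^{\xi},\qquad\text{where } \xi \text{ is the start state of } y \text{ in } B. \tag{4}$$

For the first block, either keep (1) or use the right-hand side $(1+\varepsilon')z_B$. With the second choice, the algorithm does not need to know $\varepsilon$.

**Corollary 1.** *Assume (A1)–(A5), and run Algorithm 1 with these budgets and arbitrary feasible choices of $w$. Then every subproblem it encounters is feasible, and it returns a plan $y$ on $[T]$ with $f_{[T]}(y)\le(1+\varepsilon')(1+\varepsilon)z_{[T]}$.*

*Proof.* Define $S$ using the new budgets. The block plans appended in $(*)$ cost $z_B^{\xi}$, or $z_B$ for the first block, so they meet these budgets by (A2). The induction is unchanged. By (A2) and (A5), the new budget of each block $B$ is at most $(1+\varepsilon')(1+\varepsilon)z_B$. Hence (3) holds with this factor. $\square$

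## 4. Conclusion, Outlook

Under (A1)–(A5), the safeguarded rolling-horizon algorithm selects a member of one fixed non-empty set, and every member of that set costs at most $1+\varepsilon$ times the optimum. This proves the theorem of Glomb et al. (2022) by one induction and one summation. It also shows that a solver for $Q_t$ may be stopped at any feasible solution without losing the guarantee, although the values $z_B$ in the budgets must still be computed.

The proof makes no use of the objective of $Q_t$, so it does not measure the benefit of looking beyond the current block. Identifying problem classes in which this look-ahead provably improves the factor is a natural next question.

## References

Absi, N. and van den Heuvel, W. (2019). Worst case analysis of relax and fix heuristics for lot-sizing problems. *European Journal of Operational Research*, 279(2):449–458.

Arvelo, E. and Martins, N. C. (2012). A receding horizon strategy for systems with interval-wise energy constraints. arXiv:1203.3136.

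Bean, J. C. and Smith, R. L. (1984). Conditions for the existence of planning horizons. *Mathematics of Operations Research*, 9(3):391–401.

Bertsekas, D. (2020). Constrained multiagent rollout and multidimensional assignment with the auction algorithm. arXiv:2002.07407.

Chand, S., Hsu, V. N., and Sethi, S. (2002). Forecast, solution, and rolling horizons in operations management problems: A classified bibliography. *Manufacturing & Service Operations Management*, 4(1):25–43.

Glomb, L., Liers, F., and Rösel, F. (2022). A rolling-horizon approach for multi-period optimization. *European Journal of Operational Research*, 300(1):189–206. doi:10.1016/j.ejor.2021.07.043. Preprint: Optimization Online, no. 7809.

Lin, M., Liu, Z., Wierman, A., and Andrew, L. L. H. (2012). Online algorithms for geographical load balancing. In *2012 International Green Computing Conference (IGCC)*. IEEE.

Mayne, D. Q., Rawlings, J. B., Rao, C. V., and Scokaert, P. O. M. (2000). Constrained model predictive control: Stability and optimality. *Automatica*, 36(6):789–814.
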